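\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[width=155mm,top=25mm,bottom=25mm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathbf{I}_1}
\newcommand{\Vc}{V^{\mathrm{cl}}}

\title{Linear error bounds for a shifted semi-Lagrangian scheme in finite horizon
control problems with semiconcave costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum norm bounds that are linear in the time step and in the mesh size have recently been stated for the semi-Lagrangian approximation of finite horizon optimal control problems. We show that they fail for the classical scheme, whose order can be $1/2$ even for smooth data, and we prove a linear bound for a modified scheme. The new update is explicit and local, and it evaluates the data at a point shifted along the discrete gradient. It is preceded by a sup-convolution and followed by an inf-convolution. Suppose that the data are bounded and Lipschitz, that the dynamics is $C^{1,1}$ in the state, and that the costs are semiconcave. Then, on regular meshes and for every sufficiently small fixed shift parameter, the error is $O(\dt+\dx)$ uniformly, including at the kinks of the value function. The associated feedback is optimal up to the same order. We need no regularity of the controls, no convexity in the control, no positive discount and no relation between the two steps. Under the corresponding $C^{1,\alpha}$ hypothesis a mesh-dependent shift gives the order $(1+\alpha)/2$, which is sharp for the scheme.
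\end{abstract}

\section{Introduction}

The value function of a deterministic optimal control problem is the viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation \cite{BCD}. Semi-Lagrangian (SL) schemes \cite{FF} approximate it by applying the Dynamic Programming Principle (DPP) over one time step and interpolating on a mesh. They are explicit, need no CFL condition, and produce feedback controls. The main obstacle in their error analysis is that the value function has kinks even when the data are smooth.

For finite horizon problems with Lipschitz data, Falcone and Giorgi \cite{FG} bounded the error in the maximum norm by $C(\sqrt{\dt}+\dx/\sqrt{\dt})$. For comparable steps this is the order $1/2$ known for monotone schemes since \cite{CL}. Order one is available in more restricted senses. It holds for the discretization in time alone under semiconcavity \cite{CDI,SAF}, in the $L^1$ norm for smooth convex Hamiltonians and semiconcave data \cite{LT,BC}, and for minimum time problems under further regularity assumptions \cite{AL}. In the maximum norm, even the vanishing viscosity approximation of a uniformly convex equation with semiconcave data loses a logarithm \cite{CD}.

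Adapting the infinite horizon analysis of \cite{DN}, Alla and Mayer \cite{AM} recently stated the bound $O(\dt+\dx+M_u)$ for Lipschitz data and a large discount factor, where $M_u$ measures the oscillation of the controls over a time step. De Frutos and Novo \cite{DN2} stated the bound $O(\dt+\dx)$ under a convexity assumption, with a constant that depends on a Lipschitz constant of the computed controls. Neither statement holds as it stands. In Section~\ref{sec:4} we give a problem with a single control and an arbitrary discount factor whose error is at least $c\sqrt{\dx}$ when $\dt=\dx$. The same error occurs with $C^\infty$ data and an interval of controls. Smoothness of the data is therefore not enough for a linear bound, and the scheme itself has to change.

The purpose of this paper is to show that a small change suffices. We introduce a \emph{shifted} SL scheme with a parameter $\eps>0$, whose update reduces to the classical one for $\eps=0$. It is run on a fixed neighbourhood of the domain and needs one minimization over the controls per node and time step. Let the data be bounded and Lipschitz, with dynamics of class $C^{1,1}$ in the state and semiconcave costs. For regular meshes and every fixed $\eps$ below a threshold determined by the data and the neighbourhood, we prove
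\[
\|v-V\|_\infty\le C(\dt+\dx).
\]
The term $M_u$ is absent, the discount factor may vanish, and the control set is an arbitrary compact set. Thus bang-bang and chattering problems are included. We also prove that the feedback obtained from $V$ is optimal up to $O(\dt+\dx)$ from every initial state. We are not aware of an earlier explicit local scheme with either property on this class of problems. Under a $C^{1,\alpha}$ version of the hypotheses we obtain the order $(1+\alpha)/2$, which is sharp for the scheme. For merely Lipschitz data ($\alpha=0$) the order remains $1/2$.

The construction uses several known ideas. The sup-convolution of a semiconcave function is $C^{1,1}$, and an inf-convolution undoes it exactly; this goes back to Lasry and Lions \cite{LL}. Value functions are represented as envelopes of paraboloids in the max-plus methods of \cite{FM,AGL}, and \cite{AGL} proves the error bound $O(\dt+\dx/\dt)$. Such envelopes approximate semiconcave functions to second order \cite{GMQ}, so order one can be expected from an idealized max-plus method that applies the exact semigroup and a global projection at every step. The new point here is that no projection is needed. It is enough to solve, by a local scheme, an equation with the Hamiltonian $H(x+\eps p,t,p)$. (A different linear canonical transformation is used in \cite{BM} to study classical solutions.) The sup-convolution of $v$ is in general only a subsolution of this equation. We show that the numerical solution is trapped, up to a first order error, between this subsolution and a family of paraboloids that move along the controlled trajectories. The inf-convolution closes the gap between the two barriers.

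Section~\ref{sec:2} fixes the control problem and the discretization. Section~\ref{sec:3} defines the shifted scheme and proves the estimates. Section~\ref{sec:4} gives lower bounds on two test problems, and Section~\ref{sec:5} discusses what remains open.

\section{Optimal control problem}\label{sec:2}

Let $U$ be a nonempty compact subset of a Euclidean space, let $\mathcal U$ be the set of measurable maps $[0,T]\to U$, and let $\lambda\ge0$. For $u\in\mathcal U$ and $(x,t)\in\R^d\times[0,T]$, the state solves
\begin{equation}\label{eq:ode}
\dot y(s)=f(y(s),s,u(s)),\quad s\in(t,T),\qquad y(t)=x.
\end{equation}
The cost and the value function are
\begin{gather*}
J(x,t,u)=\int_t^T g(y(s),s,u(s))e^{-\lambda(s-t)}\,ds+e^{-\lambda(T-t)}\psi(y(T)),\\
v(x,t)=\inf_{u\in\mathcal U}J(x,t,u).
\end{gather*}
For bounded Lipschitz data, $v$ satisfies the DPP (see \cite{BCD}): if $t\le\tau\le T$,
\begin{equation}\label{eq:dpp}
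v(x,t)=\inf_{u\in\mathcal U}\Big\{\int_t^\tau g(y(s),s,u(s))e^{-\lambda(s-t)}\,ds+e^{-\lambda(\tau-t)}v(y(\tau),\tau)\Big\}.
\end{equation}
The associated HJB equation is $-v_t+\lambda v+H(x,t,\nabla v)=0$ with $v(\cdot,T)=\psi$, where $H(x,t,p)=\max_{u\in U}\{-f(x,t,u)\cdot p-g(x,t,u)\}$. We write $|\cdot|$ for the Euclidean norm and for the induced matrix norm.

\paragraph{Time discretization.}
Set $\dt=T/N$, $t_n=n\dt$ and $\beta=1-\lambda\dt$. We assume $\lambda\dt\le1/2$, so that $\beta\in[1/2,1]$. The error is measured on a nonempty closed convex set $\Omega$ such that
\begin{equation}\label{eq:inv}
x+\dt f(x,t,u)\in\Omega\qquad\text{for all }(x,t,u)\in\Omega\times[0,T]\times U.
\end{equation}
One may take an invariant convex polytope, as in \cite{AM}, or $\Omega=\R^d$. The symbol $\|\cdot\|_\infty$ denotes the supremum over $\Omega\times\{t_0,\dots,t_N\}$.

\paragraph{Space discretization.}
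We use a locally finite mesh of $\R^d$ with nodes $x_j$. If $\Omega$ is bounded, only finitely many nodes will be updated. The interpolation operator is $\I[W](y)=\sum_j\mu_j(y)W_j$, where
\[
\mu_j\ge0,\qquad\sum_j\mu_j(y)=1,\qquad\sum_j\mu_j(y)x_j=y,\qquad\mu_j(y)=0\ \text{ if }|x_j-y|>\dx.
\]
We assume that the mesh is regular in the following sense: for a constant $\sigma$,
\begin{equation}\label{eq:mesh}
Q(y):=\sum_j\mu_j(y)|x_j-y|^2\le\sigma\dx\,|y-x_i|\qquad\text{for all $y$ and all nodes $x_i$.}
\end{equation}
This holds for $d$-linear interpolation on rectangular grids and for piecewise affine interpolation on shape-regular simplicial meshes. Indeed, for every $z\in\R^d$,
\begin{equation}\label{eq:quad}
\sum_j\mu_j(y)|x_j-z|^2=|y-z|^2+Q(y).
\end{equation}
Taking for $z$ a vertex of an element shows that $|\nabla Q|\le\sigma\dx$ on that element. Since $Q$ is continuous and vanishes at the nodes, \eqref{eq:mesh} follows. Throughout the paper
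\[
h:=\dt+\dx\le1.
\]

\paragraph{Earlier error estimates.}
The classical SL scheme starts from $\Vc(x_i,T)=\psi(x_i)$ and sets
\begin{equation}\label{eq:SL}
\Vc(x_i,t_n)=\min_{u\in U}\big\{\dt\,g(x_i,t_n,u)+\beta\,\I[\Vc(\cdot,t_{n+1})](x_i+\dt f(x_i,t_n,u))\big\}.
\end{equation}
The estimate of \cite{FG} concerns this scheme. So does \cite[Theorem 3.2]{AM}, which states, for bounded Lipschitz data and $\lambda$ larger than a multiple of the Lipschitz constant of $f$, that
\begin{equation}\label{eq:AM}
\|v-\Vc\|_\infty\le C_1\dt+C_2\dx+C_3M_u,\qquad M_u=\max_n\sup_{s\in[t_n,t_{n+1})}|u(s)-u(t_n)|.
\end{equation}
We use neither statement. Test 1 below is a counterexample to \eqref{eq:AM}.

\section{Error estimates}\label{sec:3}

Our hypotheses involve constants $M,L,K>0$ and $\alpha\in[0,1]$.
\begin{enumerate}[label=(H\textsubscript{\arabic*})]
\item\label{H1} $f$ is continuous, $|f|\le M$, and $|f(x,t,u)-f(y,s,u)|\le L(|x-y|+|t-s|)$.
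\item\label{H2} $g$ is continuous, $|g|\le M$, and $|g(x,t,u)-g(y,s,u)|\le L(|x-y|+|t-s|)$.
\item\label{H3} $|\psi|\le M$ and $|\psi(x)-\psi(y)|\le L|x-y|$.
\item\label{H4} For every $(x,t,u)$ there are a matrix $B$ and vectors $b,c$, all of norm at most $L$, such that for all $e\in\R^d$
\begin{align*}
|f(x+e,t,u)-f(x,t,u)-Be|&\le K|e|^{1+\alpha},\\
g(x+e,t,u)-g(x,t,u)-b\cdot e&\le K|e|^{1+\alpha},\\
\psi(x+e)-\psi(x)-c\cdot e&\le K|e|^{1+\alpha}.
\end{align*}
\end{enumerate}

\begin{remark}
Hypotheses \ref{H1}--\ref{H3} are those of \cite{AM}, without Lipschitz continuity in $u$. They imply \ref{H4} with $\alpha=0$: take $B=0$, $b=c=0$ and $K=L$. For $\alpha=1$, \ref{H4} says that $f$ is $C^{1,1}$ and that $g,\psi$ are semiconcave in $x$, uniformly in $(t,u)$. These are the usual conditions for the semiconcavity of $v$, see \cite{CS}. The costs may have concave kinks.
\end{remark}

The letter $C$ denotes constants that depend only on $d,T,\lambda,M,L,\sigma$ and, when \ref{H4} is assumed, on $K$. The same holds for the constants in $O(\cdot)$. Put
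\begin{gather*}
M_v=M(1+T),\qquad L_v=(1+L)e^{LT},\qquad P=3L_v,\\
\Gamma=L+(L+\lambda)P,\qquad r=2d(M+\Gamma)\dt.
\end{gather*}
Then $|v|\le M_v$, and $v(\cdot,t)$ is $L_v$-Lipschitz by Gronwall's lemma. Moreover $e^{-\lambda\dt}=\beta+O(\dt^2)$, and every solution of \eqref{eq:ode} satisfies
\begin{equation}\label{eq:onestep}
\begin{aligned}
y(t_{n+1})-y(t_n)&=\int_{t_n}^{t_{n+1}}f(y(t_n),t_n,u(s))\,ds+O(\dt^2),\\
\int_{t_n}^{t_{n+1}}g(y(s),s,u(s))e^{-\lambda(s-t_n)}\,ds&=\int_{t_n}^{t_{n+1}}g(y(t_n),t_n,u(s))\,ds+O(\dt^2).
\end{aligned}
\end{equation}

\paragraph{The shifted scheme.}
Fix $\rho>0$ and $\eps\in(0,1/2]$. A node is called \emph{active} if its distance from $\Omega$ is at most $\rho$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. For a nodal function $W$, define an average and a discrete gradient by
\begin{align*}
A_iW&=\frac1{2d}\sum_{k=1}^d\big(\I[W](x_i+r\mathbf e_k)+\I[W](x_i-r\mathbf e_k)\big),\\
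D_iW&=\frac1{2r}\sum_{k=1}^d\big(\I[W](x_i+r\mathbf e_k)-\I[W](x_i-r\mathbf e_k)\big)\mathbf e_k.
\end{align*}
Let $\pi_i$ be the projection of $D_iW$ onto the ball $\{|p|\le P\}$, and let $\xi_i=x_i+\eps\pi_i$ be the shifted point. The update is
\begin{equation}\label{eq:S}
\begin{aligned}
S_i^n[W]={}&\min_{u\in U}\Big\{\dt\,g(\xi_i,t_n,u)+\beta(1-\eps)\,\I[W]\Big(x_i+\frac{\dt}{1-\eps}f(\xi_i,t_n,u)\Big)\Big\}\\
&+\beta\eps A_iW-\frac{\lambda\eps\dt}{2}|\pi_i|^2.
\end{aligned}
\end{equation}
For $\eps=0$ this would be the update in \eqref{eq:SL}. At inactive nodes we set $W_i^n=M_v$ for all $n$. At active nodes we set
\begin{equation}\label{eq:W}
W_i^N=\max_j\Big\{\psi(x_j)-\frac{|x_j-x_i|^2}{2\eps}\Big\},\qquad W_i^n=S_i^n[W^{n+1}],\quad n=N-1,\dots,0.
\end{equation}
The approximate value function is
\begin{equation}\label{eq:V}
V(x,t_n)=\min_i\Big\{W_i^n+\frac{|x-x_i|^2}{2\eps}\Big\},\qquad x\in\R^d.
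\end{equation}
The extrema over the nodes are attained, because $\psi$ and each $W^n$ are bounded and the mesh is locally finite. The recursion \eqref{eq:W} does not use $V$, so \eqref{eq:V} is evaluated only where output is wanted.

Define
\[
F^n(z,q)=\min_{u\in U}\big\{g(z+\eps q,t_n,u)+\beta q\cdot f(z+\eps q,t_n,u)\big\}-\frac{\lambda\eps}{2}|q|^2.
\]
The first lemma compares the update with paraboloids. It takes the place of both monotonicity and consistency.

\begin{lemma}\label{lem:1}
Assume \ref{H1} and \ref{H2}. Let $x_i$ be a node, $a\in\R$, $q\in\R^d$ and $\ell(y)=a+q\cdot(y-x_i)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $|q|\le P$ and $W_j\ge\ell(x_j)-|x_j-x_i|^2/\eps$ for all $j$, then
\[
S_i^n[W]\ge\beta a+\dt F^n(x_i,q)-C\dt\,h/\eps.
\]
\item If $W_j\le\ell(x_j)+|x_j-x_i|^2/\eps$ for all $j$, then
\[
S_i^n[W]\le\beta a+\dt F^n(x_i,q)+C\dt\,h/\eps+C\dt\,\eps|q|^2\mathbf 1_{\{|q|>P\}}.
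\]
\end{enumerate}
\end{lemma}

\begin{proof}
We start with (ii). Every point $y$ at which \eqref{eq:S} evaluates $\I[W]$ satisfies $|y-x_i|\le r$, because $2M\dt\le r$. At these points \eqref{eq:quad} and \eqref{eq:mesh} give
\begin{equation}\label{eq:delta}
\I[W](y)\le\ell(y)+\delta,\qquad\delta:=\frac{r^2+\sigma r\dx}{\eps}\le C\dt\,\frac h\eps.
\end{equation}

\medskip\noindent\textbf{Step 1. The average controls the gradient error.}
The numbers $m_k^\pm=(\ell+\delta-\I[W])(x_i\pm r\mathbf e_k)$ are nonnegative, and
\[
A_iW=a+\delta-\frac1{2d}\sum_k(m_k^++m_k^-),\qquad D_iW-q=\frac1{2r}\sum_k(m_k^--m_k^+)\mathbf e_k.
\]
Therefore
\begin{equation}\label{eq:avg}
A_iW\le a+\delta-\frac rd\,|D_iW-q|.
\end{equation}

\medskip\noindent\textbf{Step 2. The error in the shift.}
Let
\[
G(p)=\min_{u\in U}\big\{g(x_i+\eps p,t_n,u)+\beta q\cdot f(x_i+\eps p,t_n,u)\big\}-\frac{\lambda\eps}2|p|^2,
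\]
so that $G(q)=F^n(x_i,q)$. We insert \eqref{eq:delta} and \eqref{eq:avg} into \eqref{eq:S}. Since $\beta r/d\ge\Gamma\dt$, we get
\[
S_i^n[W]\le\beta(a+\delta)+\dt\,G(\pi_i)-\eps\Gamma\dt\,|D_iW-q|.
\]
By \ref{H1} and \ref{H2},
\[
|G(\pi_i)-G(q)|\le\eps\big(L+L|q|+\lambda\max\{P,|q|\}\big)|\pi_i-q|.
\]
If $|q|\le P$, then $|\pi_i-q|\le|D_iW-q|$, so the right-hand side is at most $\eps\Gamma|D_iW-q|$. If $|q|>P$, it is at most $2(2L+\lambda)\eps|q|^2$, because $P\ge1$. This proves (ii).

In case (i) we have $\I[W]\ge\ell-\delta$ at the same points. Step 1, applied to $-W$ and $-\ell$, gives $A_iW\ge a-\delta+\frac rd|D_iW-q|$. Hence
\[
S_i^n[W]\ge\beta(a-\delta)+\dt\,G(\pi_i)+\eps\Gamma\dt\,|D_iW-q|\ge\beta(a-\delta)+\dt\,G(q).\qedhere
\]
\end{proof}

The lower bound for $V$ needs only Lipschitz data.

\begin{lemma}\label{lem:2}
Assume \ref{H1}--\ref{H3} and let $\eps\in(0,1/2]$.
\begin{enumerate}[label=\textup{(\roman*)}]
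\item Let $n<N$, let $x_i$ be active, and let $x=x_i+\eps q$ with $|q|\le P$. Let $u\in U$ minimize $g(x,t_n,\cdot)+\beta q\cdot f(x,t_n,\cdot)$, and let $x'$ be the state reached at time $t_{n+1}$ from $(x,t_n)$ with the constant control $u$. Then
\[
W_i^n+\frac{|x-x_i|^2}{2\eps}\ge\dt\,g(x,t_n,u)+\beta V(x',t_{n+1})-C\dt\,h/\eps.
\]
\item For all $x\in\R^d$ and all $n$, we have $v(x,t_n)\le V(x,t_n)+Ch/\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $x'-x_j=\eps q+(x'-x)-(x_j-x_i)$. Since $|x'-x|\le M\dt$,
\[
\frac{|x'-x_j|^2}{2\eps}\le\frac\eps2|q|^2+q\cdot(x'-x)-q\cdot(x_j-x_i)+\frac{M^2\dt^2+|x_j-x_i|^2}{\eps}.
\]
By \eqref{eq:V}, $W_j^{n+1}\ge V(x',t_{n+1})-|x'-x_j|^2/(2\eps)$ for all $j$. So Lemma~\ref{lem:1}(i) applies to $W^{n+1}$ with
\[
a=V(x',t_{n+1})-\frac\eps2|q|^2-q\cdot(x'-x)-\frac{M^2\dt^2}{\eps}.
\]
By the choice of $u$, we have $F^n(x_i,q)=g(x,t_n,u)+\beta q\cdot f(x,t_n,u)-\lambda\eps|q|^2/2$. By \eqref{eq:onestep}, $x'-x=\dt f(x,t_n,u)+O(\dt^2)$. The terms containing $f$ cancel, and we obtain
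\[
W_i^n\ge\dt\,g(x,t_n,u)+\beta V(x',t_{n+1})-(\beta+\lambda\dt)\frac\eps2|q|^2-C\dt\,h/\eps.
\]
This is the claim, since $\beta+\lambda\dt=1$ and $\eps|q|^2=|x-x_i|^2/\eps$.

(ii) Let $\theta_n$ be the positive part of
\[
\sup_x\big(v(x,t_n)-V(x,t_n)\big)=\sup_i\,\sup_x\Big\{v(x,t_n)-\frac{|x-x_i|^2}{2\eps}-W_i^n\Big\}.
\]
Inactive nodes give nonpositive contributions. Let $x_i$ be active. For $n=N$, we bound the maximum in \eqref{eq:W} from below by the average with weights $\mu_j(x)$. With \eqref{eq:quad} this gives, for every $x$,
\[
W_i^N\ge\psi(x)-L\dx-\frac{|x-x_i|^2+\dx^2}{2\eps}.
\]
Thus $\theta_N\le Ch/\eps$. For $n<N$, let $x$ attain the inner supremum. Comparison with the point $x_i$ gives $|x-x_i|\le2\eps L_v\le\eps P$. Take $u$ and $x'$ as in (i). By \eqref{eq:dpp} and \eqref{eq:onestep},
\[
v(x,t_n)\le\dt\,g(x,t_n,u)+\beta v(x',t_{n+1})+C\dt^2.
\]
Subtracting the inequality in (i), we find $\theta_n\le\theta_{n+1}+C\dt\,h/\eps$. Summation over $n$ proves (ii).
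\end{proof}

For the upper bound we compare $V$ with the cost of an arbitrary measurable control.

\begin{lemma}\label{lem:3}
Assume \ref{H1}--\ref{H4}. There is $\eps_0\in(0,1/2]$, depending only on $d,T,\lambda,M,L,K,\sigma,\rho$, such that for $0<\eps\le\eps_0h^{(1-\alpha)/2}$
\[
V(x,t_m)\le J(x,t_m,u)+Ch/\eps\qquad\text{for all }x\in\Omega,\ u\in\mathcal U,\ m=0,\dots,N.
\]
\end{lemma}

\begin{proof}
Let $\Lambda>0$ be a number to be fixed in Step 4. No constant $C$ below depends on $\Lambda$. Set
\[
\eps_0=e^{-\Lambda T}\Big(2+4K+\frac{16M_v}{\rho^2}+\frac{8L_v}{\rho}\Big)^{-1},\qquad\kappa_n=\frac{e^{-\Lambda t_n}}{\eps},\qquad\omega=Kh^{(1+\alpha)/2}.
\]
The assumption on $\eps$ gives $\omega\le Kh/\eps$ and $\kappa_N\ge4Kh^{-(1-\alpha)/2}$. Treating the cases $|e|\le\sqrt h$ and $|e|>\sqrt h$ separately, we get
\begin{equation}\label{eq:young}
K|e|^{1+\alpha}\le\frac{\kappa_N}{4}|e|^2+\omega\qquad\text{for all }e\in\R^d.
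\end{equation}
We also have
\begin{equation}\label{eq:small}
\frac{16M_v}{\rho^2}+\frac{8L_v}{\rho}\le\kappa_N\le\kappa_n\le\frac1\eps,\qquad\eps L_v\le\frac\rho8.
\end{equation}

\medskip\noindent\textbf{Step 1. A discrete trajectory and its adjoint.}
Fix $x$, $u$ and $m$, and put $y_m=x$. Given $y_n$, define
\[
(\bar f_n,\bar g_n)=\frac1\dt\int_{t_n}^{t_{n+1}}(f,g)(y_n,t_n,u(s))\,ds,\qquad y_{n+1}=y_n+\dt\bar f_n.
\]
Let $J_N=\psi(y_N)$ and $J_n=\dt\,\bar g_n+\beta J_{n+1}$, so that $|J_n|\le M_v$. By \eqref{eq:onestep} and the discrete Gronwall lemma, $|y_n-y(t_n)|\le C\dt$. Using \eqref{eq:onestep} again,
\begin{equation}\label{eq:Jm}
|J_m-J(x,t_m,u)|\le C\dt.
\end{equation}

The mean $(\bar f_n,\bar g_n)$ lies in the convex hull of the compact set $(f,g)(y_n,t_n,U)$. It is therefore a finite convex combination $\sum_l\gamma_l(f,g)(y_n,t_n,u_l)$. By \eqref{eq:inv} and the convexity of $\Omega$, all the points $y_n$ lie in $\Omega$. Define the functions
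\[
(f_n,g_n)=\sum_l\gamma_l\,(f,g)(\cdot,t_n,u_l),
\]
and let $B_n,b_n$ be the same convex combination of the matrices and vectors that \ref{H4} provides at $(y_n,t_n,u_l)$. Then $f_n$ is $L$-Lipschitz, and $f_n,g_n$ satisfy the inequalities of \ref{H4} at $y_n$ with $B_n,b_n$. Since a minimum does not exceed an average,
\begin{equation}\label{eq:Fn}
F^n(z,q)\le g_n(z+\eps q)+\beta q\cdot f_n(z+\eps q)-\frac{\lambda\eps}{2}|q|^2\qquad\text{for all }z,q.
\end{equation}

Let $p_N$ be the vector $c$ that \ref{H4} provides for $\psi$ at $y_N$, and set
\[
\nu_n=b_n+\beta B_n^{\top}p_{n+1},\qquad p_n=\beta p_{n+1}+\dt\,\nu_n.
\]
Then $1+|p_n|\le(1+L\dt)(1+|p_{n+1}|)$, so $1+|p_n|\le L_v$. The barriers are the paraboloids
\[
\varphi_n(z)=J_n-\frac\eps2|p_n|^2+p_n\cdot(z-z_n)+\frac{\kappa_n}{2}|z-z_n|^2,\qquad z_n=y_n-\eps p_n.
\]

\medskip\noindent\textbf{Step 2. The paraboloids are approximate supersolutions.}
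Fix $n$ with $m\le n<N$, and fix $z\in\R^d$. Write
\[
p=p_{n+1},\qquad\kappa=\kappa_{n+1},\qquad\zeta=z-z_{n+1},\qquad q=\nabla\varphi_{n+1}(z)=p+\kappa\zeta.
\]
We claim that
\begin{equation}\label{eq:super}
\beta\varphi_{n+1}(z)+\dt F^n(z,q)\le\varphi_n(z)-\frac{\kappa_n-\kappa}{2}|z-z_n|^2+C\dt\Big(\kappa|\zeta|^2+\frac h\eps\Big).
\end{equation}
We have $z+\eps q=y_n+e$, where $e=(1+\eps\kappa)\zeta+\dt\bar f_n$. Since $\eps\kappa\le1$, it follows that $|e|\le2|\zeta|+M\dt$. The terms in \eqref{eq:Fn} satisfy
\begin{align*}
g_n(y_n+e)+\beta p\cdot f_n(y_n+e)&\le\bar g_n+\beta p\cdot\bar f_n+\nu_n\cdot e+L_vK|e|^{1+\alpha},\\
\beta\kappa\zeta\cdot f_n(y_n+e)&\le\kappa\zeta\cdot\bar f_n+\kappa|\zeta|(L|e|+\lambda M\dt),\\
-\frac{\lambda\eps}{2}|q|^2&\le-\frac{\lambda\eps}{2}|p|^2-\lambda\eps\kappa\,p\cdot\zeta.
\end{align*}
By \eqref{eq:young} and $\kappa_N\le\kappa\le1/\eps$, the sum of the two remainders is
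\[
\mathcal R:=L_vK|e|^{1+\alpha}+\kappa|\zeta|(L|e|+\lambda M\dt)\le C\big(\kappa|\zeta|^2+\kappa\dt^2+\omega\big)\le C\Big(\kappa|\zeta|^2+\frac h\eps\Big).
\]
We add the three inequalities, insert the expression for $e$, and use $\beta p+\dt\,\nu_n=p_n$. This gives
\[
F^n(z,q)\le\bar g_n+p_n\cdot\bar f_n-\frac{\lambda\eps}{2}|p|^2+\nu_n\cdot\zeta+\kappa\zeta\cdot\big(\bar f_n+\eps(\nu_n-\lambda p)\big)+\mathcal R.
\]
The vector in the last bracket is the velocity of $z_n$:
\begin{equation}\label{eq:eta}
\eta:=z_{n+1}-z_n=\dt\bar f_n+\eps(p_n-p)=\dt\big(\bar f_n+\eps(\nu_n-\lambda p)\big),\qquad|\eta|\le C\dt.
\end{equation}
Multiply the bound for $F^n$ by $\dt$ and add $\beta\varphi_{n+1}(z)$. Since $\beta\le1$ and $\beta+\lambda\dt=1$, the left-hand side of \eqref{eq:super} is at most
\[
J_n+\Big[-\frac\eps2|p|^2+p_n\cdot(\zeta+\dt\bar f_n)\Big]+\Big[\frac\kappa2|\zeta|^2+\kappa\zeta\cdot\eta\Big]+\dt\,\mathcal R.
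\]
Now $z-z_n=\zeta+\eta$, so the second square bracket is at most $\frac\kappa2|z-z_n|^2$. By \eqref{eq:eta}, the first one equals
\[
p_n\cdot(z-z_n)-\frac\eps2|p|^2-\eps p_n\cdot(p_n-p)=p_n\cdot(z-z_n)-\frac\eps2|p_n|^2-\frac\eps2|p_n-p|^2.
\]
This proves \eqref{eq:super}.

\medskip\noindent\textbf{Step 3. Inactive nodes and final time.}
Let $x_i$ be inactive. Then $\tau:=|x_i-y_n|>\rho$, and \eqref{eq:small} gives $|x_i-z_n|\ge\tau/2$. Using \eqref{eq:small} once more,
\begin{align*}
\varphi_n(x_i)&=J_n+\frac\eps2|p_n|^2+p_n\cdot(x_i-y_n)+\frac{\kappa_n}2|x_i-z_n|^2\\
&\ge-M_v-L_v\tau+\frac{\kappa_N}{8}\tau^2\ge M_v=W_i^n.
\end{align*}
Next let $x_i$ be active and let $x_j$ be any node. Write $x_i=z_N+\zeta$ and $x_j=y_N+e$, so that $x_j-x_i=\eps p_N+(e-\zeta)$. By \ref{H4} and \eqref{eq:young},
\[
\psi(x_j)-\frac{|x_j-x_i|^2}{2\eps}\le J_N-\frac\eps2|p_N|^2+p_N\cdot\zeta+\frac{\kappa_N}{4}|e|^2-\frac{|e-\zeta|^2}{2\eps}+\omega.
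\]
Since $|e|^2\le2|\zeta|^2+2|e-\zeta|^2$ and $\kappa_N\le1/\eps$, the right-hand side is at most $\varphi_N(x_i)+\omega$. Hence $W_i^N\le\varphi_N(x_i)+\omega$ at every node.

\medskip\noindent\textbf{Step 4. Backward induction.}
Suppose that $W_j^{n+1}\le\varphi_{n+1}(x_j)+E$ for all $j$, with $E\ge0$. Let $x_i$ be active, and use the notation of Step 2 with $z=x_i$. Since $\kappa\le1/\eps$, Lemma~\ref{lem:1}(ii) applies with $a=\varphi_{n+1}(x_i)+E$ and $q=p+\kappa\zeta$.

If $|q|>P$, then $|p|\le|q|/3$. Hence $|q|\le2\kappa|\zeta|$ and $\eps|q|^2\le4\kappa|\zeta|^2$. Moreover $|\zeta|^2\le2|x_i-z_n|^2+C\dt^2$ by \eqref{eq:eta}, and $\kappa_n-\kappa\ge\Lambda\kappa\dt$. Combining these facts with \eqref{eq:super}, we obtain
\[
W_i^n\le\varphi_n(x_i)+E+\Big(C_*-\frac\Lambda2\Big)\kappa\dt\,|x_i-z_n|^2+C\dt\,\frac h\eps,
\]
where $C_*$, like $C$, does not depend on $\Lambda$. We choose $\Lambda=2C_*$. Together with Step 3, induction gives
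\begin{equation}\label{eq:barrier}
W_i^m\le\varphi_m(x_i)+\omega+CTh/\eps\le\varphi_m(x_i)+Ch/\eps\qquad\text{for all }i.
\end{equation}

\medskip\noindent\textbf{Conclusion.}
Since $x=z_m+\eps p_m$, we have the identity
\[
\varphi_m(z)+\frac{|x-z|^2}{2\eps}=J_m+\frac12\Big(\kappa_m+\frac1\eps\Big)|z-z_m|^2.
\]
Take for $z$ a node within distance $\dx$ of $z_m$. Then \eqref{eq:V} and \eqref{eq:barrier} give $V(x,t_m)\le J_m+\dx^2/\eps+Ch/\eps$, and \eqref{eq:Jm} completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume \ref{H1}--\ref{H4}, \eqref{eq:inv} and \eqref{eq:mesh}. Let $\lambda\ge0$, $\lambda\dt\le1/2$ and $h=\dt+\dx\le1$. Fix $\eps_1\in(0,\eps_0]$, with $\eps_0$ as in Lemma~\ref{lem:3}, and let $V$ be given by \eqref{eq:S}--\eqref{eq:V} with $\eps=\eps_1h^{(1-\alpha)/2}$. Then
\[
\|v-V\|_\infty\le\frac{C}{\eps_1}(\dt+\dx)^{(1+\alpha)/2}.
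\]
In particular, if $\alpha=1$, then for every fixed $\eps\in(0,\eps_0]$
\[
\|v-V\|_\infty\le\frac C\eps\,(\dt+\dx).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:2}(ii) gives $v-V\le Ch/\eps$. Taking the infimum over $u$ in Lemma~\ref{lem:3} gives $V-v\le Ch/\eps$ on $\Omega$. Finally, $h/\eps=h^{(1+\alpha)/2}/\eps_1$.
\end{proof}

Formula \eqref{eq:V} also provides a feedback, in the manner of the sample-and-hold constructions by inf-convolution in \cite{CLSS}. Start the system \eqref{eq:ode} at $(x,t_m)$. At each time $t_n$, with current state $X_n=y(t_n)$, choose any node $x_i$ that attains the minimum defining $V(X_n,t_n)$. Then choose any
\begin{equation}\label{eq:fb}
u_n\in\operatorname*{argmin}_{u\in U}\Big\{g(X_n,t_n,u)+\beta\,\frac{X_n-x_i}{\eps}\cdot f(X_n,t_n,u)\Big\}
\end{equation}
and apply it on $[t_n,t_{n+1})$. Denote the resulting control by $u^h$.

\begin{theorem}\label{thm:fb}
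Under the assumptions of Theorem~\ref{thm:main}, let $\alpha\in(0,1]$. There is a constant $C'$, depending only on $\alpha$, $\eps_1$ and the quantities that determine $C$, such that for all $x\in\Omega$ and all $m$
\[
0\le J(x,t_m,u^h)-v(x,t_m)\le C'(\dt+\dx)^{(1+\alpha)/2}.
\]
\end{theorem}

\begin{proof}
Let $E=Ch/\eps$ bound the errors in Lemma~\ref{lem:2}(ii) and in Theorem~\ref{thm:main}. Then $E/\eps=Ch^\alpha/\eps_1^2$. If $E/\eps>1/2$, then $h$ is bounded from below and the claim follows from $J-v\le2M_v$. So assume $E/\eps\le1/2$.

By convexity, \eqref{eq:inv} also holds for all steps smaller than $\dt$. The corresponding Euler polygons stay in the closed set $\Omega$, and so do their limits. Hence $X_n\in\Omega$. Let $x_i$ be the node chosen at time $t_n$, and put $q=(X_n-x_i)/\eps$. Then
\begin{gather*}
W_i^n+\frac\eps2|q|^2=V(X_n,t_n)\le v(X_n,t_n)+E,\\
W_i^n\ge V(x_i,t_n)\ge v(X_n,t_n)-\eps L_v|q|-E.
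\end{gather*}
Thus $|q|^2\le2L_v|q|+2$. Since $L_v\ge1$, this implies $|q|\le3L_v=P$. By \eqref{eq:small} we have $\eps P\le\rho$, so $x_i$ is active. Lemma~\ref{lem:2}(i) now gives
\[
V(X_n,t_n)\ge\dt\,g(X_n,t_n,u_n)+\beta V(X_{n+1},t_{n+1})-C\dt\,h/\eps.
\]
We iterate this inequality and use $V(\cdot,T)\ge\psi-E$ to obtain
\[
v(x,t_m)+E\ge V(x,t_m)\ge\dt\sum_{n=m}^{N-1}\beta^{n-m}g(X_n,t_n,u_n)+\beta^{N-m}\psi(X_N)-Ch/\eps.
\]
By \eqref{eq:onestep}, the right-hand side is at least $J(x,t_m,u^h)-Ch/\eps$.
\end{proof}

\begin{remark}[Cost]
Compared with \eqref{eq:SL}, the update \eqref{eq:S} needs $2d$ more interpolations, all outside the minimization. On a uniform Cartesian grid, the convolutions in \eqref{eq:W} and \eqref{eq:V} can be evaluated at all nodes in linear time \cite{FH}. For bounded $\Omega$ and $\alpha=1$, a tolerance $\mathrm{tol}$ is therefore reached with $O(\mathrm{tol}^{-(d+1)})$ node updates. A bound of the form $\dt+\dx/\sqrt{\dt}$ guarantees the same tolerance only with about $\mathrm{tol}^{-(3d/2+1)}$ updates.
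\end{remark}

\begin{remark}[Other updates]
Apart from the boundedness of each $W^n$, the proofs use the update only through Lemma~\ref{lem:1}. Both theorems therefore hold for the Lax--Friedrichs update
\[
\beta A_iW+\dt\min_{u\in U}\big\{g(\xi_i,t_n,u)+\beta D_iW\cdot f(\xi_i,t_n,u)\big\}-\frac{\lambda\eps\dt}{2}|\pi_i|^2.
\]
Indeed, replacing $D_iW$ by $q$ in the scalar product costs at most $M\dt|D_iW-q|$. Since $\beta r/d\ge(M+\Gamma)\dt$, inequality \eqref{eq:avg} and its lower counterpart absorb this term together with the error in the shift.
\end{remark}

\section{Test problems}\label{sec:4}

In both tests the discrete solution is an expectation over a random walk, so the lower bounds below are proved analytically. We take $d=1$, $T=1$, $\dt=\dx=1/N$, the nodes $x_i=i\dx$ and piecewise affine interpolation.

\paragraph{Test 1. The classical scheme is not of first order.}
Let $\Omega=[-2,2]$, $U=\{0\}$, and let $\lambda\ge0$ be arbitrary. Choose a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[0,1]$ and is supported in $[-3/2,3/2]$. Set
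\[
f=\tfrac12\chi(x),\qquad g=-|\sin(x-t/2)|,\qquad\psi=0.
\]
Condition \eqref{eq:inv} holds. So do \ref{H1}--\ref{H4} with $\alpha=1$, because $g$ is the minimum of two smooth functions with bounded derivatives. The trajectory from $(0,0)$ is $y(t)=t/2$, so $v(0,0)=0$.

At the nodes in $[0,1]$, the foot of the characteristic in \eqref{eq:SL} is the midpoint of $[x_i,x_{i+1}]$. Let $Z_k$ be a sum of $k$ independent symmetric signs. Iterating \eqref{eq:SL} gives
\[
\Vc(0,0)=-\dt\sum_{k=0}^{N-1}\beta^k\,\mathbb E\,|\sin(\dx\,Z_k/2)|.
\]
We have $\beta^k\ge e^{-2\lambda}$, and $|\sin s|\ge|s|/2$ for $|s|\le1/2$. By H\"older's inequality,
\[
\mathbb E|Z_k|\ge(\mathbb EZ_k^2)^{3/2}(\mathbb EZ_k^4)^{-1/2}\ge\sqrt{k/3}\qquad(k\ge1).
\]
For $N\ge\max\{2,2\lambda\}$ we conclude that
\begin{equation}\label{eq:low}
v(0,0)-\Vc(0,0)\ge\frac{e^{-2\lambda}}{4\sqrt3\,N^2}\sum_{k=0}^{N-1}\sqrt k\ge\frac{e^{-2\lambda}}{30}\sqrt{\dx}.
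\end{equation}

There is only one control, so $M_u=0$ and \eqref{eq:low} contradicts \eqref{eq:AM}. It also contradicts \cite[Theorem 3]{DN2}, since the convexity assumption of that theorem holds and the Lipschitz constant of the computed controls is zero. The step that fails is the identification of $\Vc$ with the interpolated cost along a single discrete trajectory \cite[Theorem 3.1]{AM}. Here that cost is $O(\dx)$, whereas the scheme averages over trajectories that spread to a distance of order $\sqrt{\dx}$.

Taking instead $U=[-1,1]$ and $g=u\sin(x-t/2)$ changes neither $v$ nor $\Vc$. Hence \eqref{eq:low} also occurs for $C^\infty$ data with bounded derivatives. In both versions, Theorem~\ref{thm:main} shows that the shifted scheme has error $O(\dx)$.

\paragraph{Test 2. The exponent in Theorem~\ref{thm:main} is sharp.}
Let $\alpha\in[0,1]$, $\Omega=\R$, $\lambda=0$ and
\[
f=\tfrac12,\qquad g=0,\qquad\psi(x)=\min\{|x|^{1+\alpha},1\}.
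\]
Hypotheses \ref{H1}--\ref{H4} hold with $M=1$ and $L=2$. For $\alpha>0$, take $c=\psi'(x)$ if $|x|<1$ and $c=0$ otherwise. Clearly $v(-1/2,0)=0$.

For every $\eps\in(0,1/2]$, the update \eqref{eq:S} is now a fixed convex combination of neighbouring values. That is, $W_i^n=\mathbb E\,W_{i+X}^{n+1}$, where $X$ is an integer-valued random variable with mean $1/2$, bounded independently of $\eps$ and $N$. Since $|X-1/2|\ge1/2$, its variance is at least $1/4$. Let $\Sigma$ be the sum of $N$ independent copies of $X$. By the Berry--Esseen theorem, the distribution function of the standardized sum differs from the standard normal one by $O(N^{-1/2})$, uniformly in $\eps$. Hence, for all large $N$,
\[
\sup_{a\in\R}\mathbb P\big(|\Sigma-a|\le\sqrt N/4\big)\le\frac1{\sqrt{2\pi}}+O(N^{-1/2})\le\frac12.
\]
By \eqref{eq:W} we have $W_j^N\ge\psi(x_j)$. Therefore, for every $i$,
\[
W_i^0\ge\mathbb E\,\psi(x_i+\dx\,\Sigma)\ge\tfrac12\big(\sqrt{\dx}/4\big)^{1+\alpha}.
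\]
Since $V(\cdot,0)\ge\inf_iW_i^0$, we obtain
\[
\|v-V\|_\infty\ge\tfrac1{32}\,\dx^{(1+\alpha)/2}
\]
for all large $N$, however $\eps$ is chosen. In particular, $\alpha=1$ cannot be replaced by a smaller exponent in the linear bound.

\section{Conclusions}\label{sec:5}

The classical SL scheme does not satisfy a linear error bound in the maximum norm, even for smooth data and a large discount factor. The shifted scheme does, at the same order of cost, when the data are bounded and Lipschitz, the dynamics is $C^{1,1}$ in the state and the costs are semiconcave. The bound holds for every discount factor $\lambda\ge0$, involves no regularity of the controls, and carries over to the cost of the computed feedback.

Two limitations remain. First, the threshold $\eps_0$ given by the proof decays at least exponentially with the horizon, and the error constant is proportional to $1/\eps$. We have not carried out numerical experiments, and it would be useful to know how large $\eps$ can be taken in practice. Second, for merely Lipschitz data Test 2 limits the scheme to order $1/2$. We do not know whether another scheme of comparable cost is of first order on that whole class.

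\begin{thebibliography}{99}

\bibitem{AGL} M. Akian, S. Gaubert and A. Lakhoua, The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis, \emph{SIAM J. Control Optim.} 47 (2008), 817--848.

\bibitem{AL} M. Akian and S. Liu, Convergence and error estimates of a semi-Lagrangian scheme for the minimum time problem, arXiv:2407.06969.

\bibitem{AM} A. Alla and F. Mayer, Linear error bounds for HJB equations in finite horizon control problems, arXiv:2602.15215 (February 2026).

\bibitem{BM} M. Bansil and A. R. M\'esz\'aros, On classical solutions and canonical transformations for Hamilton--Jacobi--Bellman equations, preprint, 2024.

\bibitem{BCD} M. Bardi and I. Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser, Boston, 1997.

\bibitem{BC} A. Basti and F. Camilli, $L^p$ error estimates for numerical approximation of convex Hamilton--Jacobi equations, arXiv:2512.24051.

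\bibitem{CS} P. Cannarsa and C. Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, Boston, 2004.

\bibitem{CDI} I. Capuzzo-Dolcetta and H. Ishii, Approximate solutions of the Bellman equation of deterministic control theory, \emph{Appl. Math. Optim.} 11 (1984), 161--181.

\bibitem{CD} L.-P. Chaintron and S. Daudin, Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton--Jacobi equations, arXiv:2506.13255.

\bibitem{CLSS} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin, Asymptotic controllability implies feedback stabilization, \emph{IEEE Trans. Automat. Control} 42 (1997), 1394--1407.

\bibitem{CL} M. G. Crandall and P.-L. Lions, Two approximations of solutions of Hamilton--Jacobi equations, \emph{Math. Comp.} 43 (1984), 1--19.

\bibitem{DN} J. de Frutos and J. Novo, Optimal bounds for numerical approximations of infinite horizon problems based on dynamic programming approach, \emph{SIAM J. Control Optim.} 61 (2023), 415--433.

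\bibitem{DN2} J. de Frutos and J. Novo, Optimal bounds for numerical approximations of finite horizon problems based on dynamic programming approach, arXiv:2602.16574 (February 2026).

\bibitem{FF} M. Falcone and R. Ferretti, \emph{Semi-Lagrangian Approximation Schemes for Linear and Hamilton--Jacobi Equations}, SIAM, Philadelphia, 2014.

\bibitem{FG} M. Falcone and T. Giorgi, An approximation scheme for evolutive Hamilton--Jacobi equations, in \emph{Stochastic Analysis, Control, Optimization and Applications}, Birkh\"auser, Boston, 1999, 289--303.

\bibitem{FH} P. F. Felzenszwalb and D. P. Huttenlocher, Distance transforms of sampled functions, \emph{Theory Comput.} 8 (2012), 415--428.

\bibitem{FM} W. H. Fleming and W. M. McEneaney, A max-plus-based algorithm for a Hamilton--Jacobi--Bellman equation of nonlinear filtering, \emph{SIAM J. Control Optim.} 38 (2000), 683--710.

\bibitem{GMQ} S. Gaubert, W. M. McEneaney and Z. Qu, Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms, in \emph{Proc. 50th IEEE Conference on Decision and Control}, 2011, 1054--1061.

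\bibitem{LL} J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, \emph{Israel J. Math.} 55 (1986), 257--266.

\bibitem{LT} C.-T. Lin and E. Tadmor, $L^1$-stability and error estimates for approximate Hamilton--Jacobi solutions, \emph{Numer. Math.} 87 (2001), 701--735.

\end{thebibliography}

\end{document}
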